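# Optimal Few-Queried Descent for Quadratic Combinatorial Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient steps that cost very few oracle calls are attractive in black-box combinatorial optimization, but little is known about the solutions they can reach. We answer this question for arbitrary quadratic objectives in $d$ binary variables (QUBO). A descent method with $O(\log d)$ queries per step, and $O(d\log^7 d)$ in total, attains an $\Omega(1/\log d)$ fraction of the largest possible improvement over a random assignment. Up to a constant factor, no algorithm does better with $d^{2-\varepsilon}$ queries, whatever its running time. A constant fraction requires $\Omega(d^2)$ queries. Cheap steps matter: a method built on full gradients needs $d^{1/3-o(1)}$ of them to match our guarantee, which is $d^{4/3-o(1)}$ queries by finite differences.

## 1 Introduction

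Suppose that an objective $Q:\{-1,1\}^d\to\mathbb R$ is available only through a **pointwise oracle**, which returns $Q(y)$ exactly. Its multilinear extension is

$$v(x):=\mathbb E[Q(Y)],\qquad x\in[-1,1]^d,$$

where $Y$ has independent coordinates with mean $x$. The functions $Q$ and $v$ have the same maximum.

Sornwanee (2026) constructs unbiased gradients of $v$ that cost one query, in place of the order $d$ queries spent on finite differences. That work proposes descent with such steps for problems in which oracle calls are the main expense. The proposal raises two questions. How good a solution can cheap steps reach? Do they save queries over a whole run, or only per step?

We answer both for quadratic $Q$. This class contains Ising models, weighted cuts, and binary programs with squared penalties for linear equality constraints. Since adding a constant to $Q$ should change nothing, we measure the **gain** over a uniformly random assignment:

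$$\operatorname{gain}(y):=Q(y)-v(0),\qquad \mathrm{OPT}:=\max_y\operatorname{gain}(y).$$

An algorithm has **ratio** $\alpha$ on a class if, for every $Q$ in the class, it returns $y$ with $\operatorname{gain}(y)\ge \mathrm{OPT}/\alpha$ with probability at least $2/3$. Algorithms may be adaptive, randomized and computationally unbounded. Our results are as follows.

| Objective | Budget | Ratio | Statement |
|---|---|---|---|
| quadratic | $O(d\log^7 d)$ queries | $O(\log d)$ | Theorem 3.6 |
| quadratic | $m$ queries | $\Omega(\log(d^2/m))$ | Theorem 4.1 |
| quadratic | $q$ full gradients | $\Omega\big(d/(q^3\log 2q)\big)$ | Theorem 4.4 |
| degree $k$ | $m$ queries | $\Omega_k\big(\sqrt{d^{k-1}/m}\big)$ | Proposition 4.5 |

Thus the best ratio for quadratics is $\Theta(\log d)$ at every budget from $Cd\log^7 d$ to $d^{2-\varepsilon}$. The method attaining it uses the oracle only through Algorithm 1.

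> **Algorithm 1: Few-Queried Partial Derivative**
>
> **Input:** state $x\in[-1,1]^d$, coordinate $i$, precision $\ell$, oracle $Q(\cdot)$.
> 1. Expand $x=\sum_{j\ge1}2^{-j}y^{(j)}$ with $y^{(j)}\in\{-1,1\}^d$.
> 2. For each $j\le\ell$, query $y^{(j)}$ with coordinate $i$ set to $\pm1$, obtaining $Q_j^\pm$.
>
> **Return:** $\sum_{j\le\ell}2^{-j}(Q_j^+-Q_j^-)/2$.

**Why a standard solver is not enough.** A ratio of $O(\log d)$ is classical when all coefficients are known, but learning them takes order $d^2$ queries. One could instead run a first-order semidefinite solver on finite-difference gradients. The difficulty is that penalties are stiff. For $Q(y)=-(\sum_i y_i)^2$, the gain is at most $d$ and can be as low as $d-d^2$. An error that is tiny compared with the range of $Q$ can therefore erase the whole gain. Theorem 4.4 turns this difficulty into a lower bound for every full-gradient method. Coordinate steps avoid it because their cost depends on the average curvature.

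## 2 Related Work

### 2.1 Gradient estimators for binary variables

REINFORCE (Williams, 1992), local expectation gradients (Titsias & Lázaro-Gredilla, 2015), ARM (Yin & Zhou, 2019) and the estimators of Sornwanee (2026) are analyzed one step at a time, through bias and variance. We study the final assignment and the total number of queries. Our inner loop is randomized coordinate descent (Nesterov, 2012; Richtárik & Takáč, 2014).

### 2.2 Semidefinite relaxations and their solvers

The logarithmic ratio for explicitly given quadratics is due to Nemirovski et al. (1999) and Charikar & Wirth (2004). Alon et al. (2006) prove a matching integrality gap, which limits one particular relaxation. The hardness results of Arora et al. (2005) and Khot & O'Donnell (2009) rest on complexity assumptions and do not bound queries.

We use matrix multiplicative weights (Arora & Kale, 2007). Carmon et al. (2019) run this method with one Gaussian sample per round, and Lee & Padmanabhan (2020) give a fast solver for diagonal constraints. Gradually improving a diagonal preconditioner resembles the homotopy of Jambulapati et al. (2023). Our new step is to feed the method Jacobians of a nonlinear proximal map and to relate them to the gain by Gaussian integration by parts.

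### 2.3 Query complexity for cuts and matrices

For graphs with nonnegative weights, Plevrakis et al. (2024) approximate the maximum cut within $1-\varepsilon$ using nearly linearly many cut queries. This gives no ratio for the gain. They leave the randomized complexity of exact maximum cut between nearly linear and quadratic.

For testing positive semidefiniteness, Needell et al. (2022) show that stochastic gradient steps can be more economical than matrix-vector products. Their exponent $1/3$ comes from the Wishart argument of Braverman et al. (2020). Theorem 4.4 adapts these ideas to the hypercube.

The instance behind Theorem 4.1 uses the negatively spiked Wishart planting of Bandeira et al. (2020), who give low-degree evidence that it is computationally hard to detect. Simchowitz et al. (2018) and Kacham & Woodruff (2023) bound the matrix-vector products or adaptive rounds needed to find a spike that is visible in the spectrum. Our proof is closer in spirit to the communication bound of Dagan et al. (2019) for finding a null vector, and to the truncated posteriors of Raz (2017).

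For our problem, we know of no earlier near-linear upper bound at polylogarithmic ratio, and no earlier superlinear randomized lower bound.

## 3 Few-Queried Gradient

Throughout, $c$ and $C$ denote positive absolute constants and logarithms are natural. For a positive definite matrix $D$, write $\|x\|_D^2=x^\top Dx$.

Replacing $Q$ by $(y_0,y)\mapsto Q(y_0y)$ adds one variable, removes the linear terms, and preserves the mean and the maximum. For the upper bound we may therefore assume

$$v(x)=v(0)+x^\top Ax,$$

where $A$ is symmetric with zero diagonal.

**Lemma 3.1.** *For any $x\in\mathbb R^d$, one can compute $(Ax)_i$ with $2\ell$ queries and error at most $2^{-\ell}\|x\|_\infty\sum_j|A_{ij}|$.*

*Proof.* Apply Algorithm 1 to $x/\|x\|_\infty$ and rescale. We have $Q_j^+-Q_j^-=4(Ay^{(j)})_i$, and the omitted tail of the expansion has sup norm at most $2^{-\ell}$. ∎

**Remark 3.2 (Relation to Single-Queried Gradients).** Choose $i$ and a sign $s$ uniformly, and choose $j$ with probability $2^{-j}$. Then $d\,s\,Q_j^s\,e_i$ costs one query and is unbiased for $\nabla v(x)$ whenever $Q$ is quadratic. Algorithm 1 stratifies this estimator over $j$ and $s$.

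**Definition 3.3.** A positive diagonal matrix $D$ with trace $S$ is a **certificate** if $A\preceq D$ and $D_{ii}\ge S/(20d)$ for all $i$.

A certificate proves that $\mathrm{OPT}\le S$. It also gives a matrix

$$M:=2D-A\succeq D,\qquad M_{ii}=2D_{ii}.$$

Since $M\succeq0$, we have $|A_{ij}|\le S$. The condition number of $D^{-1/2}MD^{-1/2}$ can be of order $d$, but its diagonal entries all equal $2$. This is what makes coordinate steps efficient.

**Lemma 3.4.** *Let $D$ be a certificate. Let $\Psi(x)=\sum_i\psi_i(x_i)$, where the $\psi_i\ge0$ are known, convex and differentiable, with $\psi_i(0)=0$. Let $x^*$ minimize*

$$F(x):=\tfrac12x^\top Mx+\Psi(x)-\langle w,x\rangle. \tag{1}$$

*For any constant $K$, there is a method with $O(d\log d)$ coordinate steps, of $O(\log d)$ queries each, that returns $x$ with $\|x-x^*\|_D\le d^{-K}\|w\|_{D^{-1}}$ with probability at least $1-d^{-K}$.*

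Omitted proofs are in the appendix.

### 3.1 Certificate Descent

Given a certificate, we will either find an assignment of gain $\Omega(S/\log d)$ or find a certificate of smaller trace. Let $p$ be the least even integer with $p\ge\max(4,\log d)$, and set

$$R:=\sqrt{200p},\qquad \Psi(x):=\frac{S}{pd}\sum_i(x_i/R)^p,\qquad \Delta(x):=\nabla^2\Psi(x).$$

For $\xi\in\mathbb R^d$, let $x(\xi)$ minimize (1) with $w=\sqrt S\,D^{1/2}\xi$. Define

$$u(\xi):=D^{1/2}x(\xi)/\sqrt S,\qquad H(x):=D^{1/2}(M+\Delta(x))^{-1}D^{1/2}.$$

Note that $0\preceq H(x)\preceq I$.

**Lemma 3.5.** *Write $x=x(\xi)$ and $u=u(\xi)$. Then:*

1. *the Jacobian of $\xi\mapsto u(\xi)$ is $H(x)$;*
2. *$0\le\langle\xi,u\rangle\le\|\xi\|^2$;*
3. *$\|x\|_\infty\le R(d\|\xi\|^2)^{1/p}$ and $\operatorname{tr}\Delta(x)\le S(1+\|\xi\|^2)/200$;*
4. *$x^\top Ax\ge S\big(\langle\xi,u\rangle-\|\xi\|^2/2\big)$.*

*Proof.* Differentiating $Mx+\nabla\Psi(x)=w$ gives part 1. Taking its inner product with $x$ gives

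$$\frac{x^\top Mx}{S}+\frac1d\sum_i(x_i/R)^p=\langle\xi,u\rangle. \tag{2}$$

The first term is at least $\|u\|^2$, so $\|u\|\le\|\xi\|$, and part 2 follows. The second term is then at most $\|\xi\|^2$. Together with $t^{p-2}\le1+t^p$, this gives part 3.

Finally, $A=2D-M$ and (2) give $x^\top Ax/S\ge2\|u\|^2-\langle\xi,u\rangle$. Part 4 follows from $2\|u-\xi/2\|^2\ge0$. ∎

> **Algorithm 2: Certificate Descent**
>
> **Input:** oracle $Q(\cdot)$, rate $\eta=1/20$, time $T=\lceil C\log d\rceil$.
>
> Let $\hat a$ be the largest value of $\|Ay\|_\infty$ over five uniform vertices $y$. If $\hat a=0$, return any vertex. Otherwise set $D\gets d\hat aI$ and repeat the following phase $O(\log d)$ times.
> 1. Set $S\gets\operatorname{tr}D$.
> 2. For $t=1,\dots,T$:
>    - let $B_t:=\eta\sum_{s<t}H(x_s)$;
>    - estimate $\operatorname{tr}e^{B_t}$ within a factor $2$ by a number $\zeta_t$;
>    - draw a fresh $g_t\sim N(0,I)$ and set $\xi_t\gets e^{B_t/2}g_t/\sqrt{\zeta_t}$;
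>    - compute $x_t\gets x(\xi_t)$.
> 3. If $x_t^\top Ax_t\ge S/100$ for some $t$, round $x_t/\|x_t\|_\infty$ to a vertex $y$ and **return** $(y,S)$.
> 4. Otherwise set $D\gets\frac12D+\frac1T\sum_t\Delta(x_t)+\frac{S}{20d}I$.

The matrices $H(x_s)$ are never formed. Every product with one of them is an instance of (1).

**Theorem 3.6.** *For every quadratic $Q$, Algorithm 2 can be implemented with $O(d\log^7 d)$ queries so that, with probability at least $2/3$,*

$$\mathrm{OPT}\le S\le C\log d\cdot\operatorname{gain}(y).$$

The idea is that, for Gaussian $\xi$, the mean of $\langle\xi,u\rangle$ equals the mean inner product of the covariance with $H$. If no sample has large gain, Lemma 3.5 makes this inner product at most about $1/2$. Multiplicative weights then bounds the average of the matrices $H(x_t)$ in every direction, and that bound is a smaller certificate.

## 4 Optimality

### 4.1 Subquadratic Budgets Cannot Do Better

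**Theorem 4.1.** *For $1\le m\le d^2$, every algorithm making $m$ queries has ratio at least $c\log(d^2/m)$ on quadratics.*

The hard objective rewards large norm and penalizes violations of $(1-\delta)n$ random linear equations in $n$ variables. A hidden Boolean vector nearly satisfies the equations. Without that vector, the best value is smaller by a factor of order $\log(1/\delta)$.

We show that, once the hidden vector is localized to a set of measure $e^{-\kappa n}$, almost every equation supplies at most $(1+\delta/8)\kappa$ units of log-likelihood. There are too few equations to account for $\kappa n$ units. The likelihood ratio therefore meets a barrier, which it cannot cross until the number of queries is of order $n^2$ times a power of $\delta$.

**Corollary 4.2.** *Fix $\varepsilon>0$. For $Cd\log^7d\le m\le d^{2-\varepsilon}$, the best ratio on quadratics with $m$ queries is $\Theta_\varepsilon(\log d)$. Every fixed ratio has query complexity $\Theta(d^2)$.*

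*Proof.* Combine Theorems 3.6 and 4.1, and note that $O(d^2)$ queries determine $Q$. ∎

This also closes the gap left by Plevrakis et al. (2024) for finding an exact cut.

**Corollary 4.3.** *A randomized algorithm that finds a maximum cut of a nonnegatively weighted graph on $n$ vertices needs $\Omega(n^2)$ cut queries.*

*Proof.* With $O(d)$ queries, compute $\hat a$ as in Algorithm 2. With probability at least $31/32$ we have $\hat a\ge\max|A_{ij}|$ (Appendix B.2). Pad $A$ with zeros to size $2d$, and give edge $ij$ the weight $\hat a-A_{ij}$. The cut $(y,y')$ has value

$$\hat a\Big(d^2-\tfrac14\big(\textstyle\sum_iy_i+\sum_iy_i'\big)^2\Big)+\tfrac14\big(Q(y)-Q(\mathbf 1)\big).$$

Thus a cut query costs one query to $Q$, and a maximum cut maximizes $Q$. Keeping the best of three independent runs gives ratio $1$, so Theorem 4.1 applies. ∎

### 4.2 Full Gradients Are More Expensive

A **full-gradient method** accesses $Q$ only through calls that return $(v(x),\nabla v(x))$ at points of its choice.

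**Theorem 4.4.** *Every full-gradient method making $q\ge1$ calls has ratio at least $cd/(q^3\log 2q)$ on quadratics.*

Matching Theorem 3.6 therefore takes $\Omega((d/\log^2d)^{1/3})$ gradients. Computing them by coordinatewise finite differences takes $d^{4/3-o(1)}$ queries.

### 4.3 Smaller Budgets and Higher Degree

**Proposition 4.5.** *For $d\ge k\ge2$, every algorithm making $m\ge1$ queries has ratio at least $c_k\sqrt{d^{k-1}/m}$ on polynomials of degree $k$, where $c_k>0$ depends only on $k$.*

For $k=2$, this shows that the budget in Theorem 3.6 is optimal up to logarithmic factors. For $k\ge3$, it rules out a polylogarithmic ratio at near-linear cost. Degree two is thus the largest degree at which such a guarantee exists.

## 5 Conclusion

For black-box quadratic objectives, few-queried descent attains the best ratio, up to a constant, that is available with $d^{2-\varepsilon}$ queries. It uses an almost minimal number of queries and is polynomially cheaper than any method built on finite-difference gradients.

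Some questions remain. Our steps use $O(\log d)$ exact queries, and we make no claim about noisy oracles or about plain descent with the estimators of Sornwanee (2026). We also do not know whether $\log(d^2/m)$ is the right order when $m=d^{2-o(1)}$.

## References

- Alon, N., Makarychev, K., Makarychev, Y., Naor, A. Quadratic forms on graphs. *Invent. Math.*, 2006.
- Arora, S., Berger, E., Hazan, E., Kindler, G., Safra, M. On non-approximability for quadratic programs. *FOCS*, 2005.
- Arora, S., Kale, S. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.
- Bandeira, A., Kunisky, D., Wein, A. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.
- Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B. The gradient complexity of linear regression. *COLT*, 2020.
- Carmon, Y., Duchi, J., Sidford, A., Tian, K. A rank-1 sketch for matrix multiplicative weights. *COLT*, 2019.
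- Charikar, M., Wirth, A. Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS*, 2004.
- Dagan, Y., Kur, G., Shamir, O. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- Edelman, A. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.
- Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar*, 1988.
- Jambulapati, A., Li, J., Musco, C., Shiragur, K., Sidford, A., Tian, K. Structured semidefinite programming for recovering structured preconditioners. *NeurIPS*, 2023.
- Kacham, P., Woodruff, D. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
- Khot, S., O'Donnell, R. SDP gaps and UGC-hardness for Max-Cut-Gain. *Theory of Computing*, 2009.
- Lee, Y. T., Padmanabhan, S. An $\tilde O(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints. *COLT*, 2020.
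- Needell, D., Swartworth, W., Woodruff, D. Testing positive semidefiniteness using linear measurements. arXiv:2204.03782, 2022.
- Nemirovski, A., Roos, C., Terlaky, T. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*, 1999.
- Nesterov, Y. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 2012.
- Plevrakis, O., Ragavan, S., Weinberg, S. M. On the cut-query complexity of approximating max-cut. arXiv:2211.04506, 2024.
- Raz, R. A time-space lower bound for a large class of learning problems. *FOCS*, 2017.
- Richtárik, P., Takáč, M. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Math. Program.*, 2014.
- Simchowitz, M., El Alaoui, A., Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
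- Sornwanee, T. Unbiased single-queried gradient for combinatorial objective. arXiv:2602.05119, 2026.
- Titsias, M., Lázaro-Gredilla, M. Local expectation gradients for black box variational inference. *NeurIPS*, 2015.
- Williams, R. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.
- Yin, M., Zhou, M. ARM: Augment-REINFORCE-merge gradient for stochastic binary networks. *ICLR*, 2019.

# Appendix

## A Gaussian Facts

Below, $g$ is a standard Gaussian vector and $G$ is an $N\times n$ standard Gaussian matrix with $N\le n$.

- **(G1)** If $f$ is $L$-Lipschitz, then $\mathbb P(f(g)>\mathbb Ef(g)+t)\le e^{-t^2/(2L^2)}$.
- **(G2)** $\mathbb P(\|G\|>3\sqrt n)\le e^{-n/2}$.
- **(G3)** (Gordon, 1988.) For a closed set $U$ of unit vectors, with probability at least $1-e^{-t^2/2}$,
$$\min_{u\in U}\|Gu\|\ge\sqrt{N-1}-\mathbb E\max_{u\in U}\langle g,u\rangle-t.$$
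- **(G4)** (Edelman, 1988.) If $N=n$, then $\mathbb P(\lambda_{\min}(GG^\top)\le t/n)\le C\sqrt t$.

## B Deferred Proofs from Section 3

We may assume that $d$ exceeds an absolute constant, since otherwise we can query every vertex.

### B.1 Proof of Lemma 3.4

Start at $0$. At each step, choose a uniform coordinate $i$ and minimize $F$ along it, using Lemma 3.1 for $(Ax)_i$.

Put $\omega=\|w\|_{D^{-1}}$ and $E(x)=F(x)-F(x^*)$. Since $M\succeq D$,

$$E(x)\ge\tfrac12\|x-x^*\|_D^2,\qquad E(0)\le\omega^2/2,\qquad\|x^*\|_D\le\omega.$$

First consider exact steps. Because $M_{ii}=2D_{ii}$, the changes in $F$ under the $d$ possible steps sum to

$$\min_h\big[\langle Mx-w,h\rangle+h^\top Dh+\Psi(x+h)-\Psi(x)\big].$$

Take $h=(x^*-x)/2$. Convexity of $\Psi$ and $D\preceq M$ bound this sum by $-E(x)/2$. So an exact step multiplies $E$ by at most $1-1/(2d)$ in expectation.

Now let $e$ be the error in $(Ax)_i$, so that $|e|\le2^{-\ell}dS\|x\|_\infty$. The one-dimensional objective is $2D_{ii}$-strongly convex. Perturbing its slope by $e$ moves the minimizer by at most $|e|/(2D_{ii})$, and therefore costs at most

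$$\frac{e^2}{2D_{ii}}\le200\cdot4^{-\ell}d^4\|x\|_D^2\le200\cdot4^{-\ell}d^4\big(4E(x)+2\omega^2\big).$$

For a suitable $\ell=O(\log d)$, the next iterate $x^+$ satisfies

$$\mathbb E[E(x^+)\mid x]\le\Big(1-\frac1{4d}\Big)E(x)+d^{-3K-2}\omega^2.$$

After $O(d\log d)$ steps, $\mathbb E\,E(x)\le d^{-3K}\omega^2/2$. Markov's inequality completes the proof. ∎

### B.2 Proof of Theorem 3.6

We first analyze exact computation, and then account for numerical errors and queries.

**Initialization.** Let $a=\max|A_{ij}|$, attained at $(i,j)$. The case $a=0$ is trivial, with $S=0$. For any vertex $y$, at least one of the two values of $y_j$ gives $|(Ay)_i|\ge a$. Hence $a\le\hat a\le da$ with probability at least $31/32$, and then $d\hat aI$ is a certificate. Evaluating $v$ at $e_i\pm e_j$ shows $\mathrm{OPT}\ge2a$. The initial trace is therefore at most $d^3\,\mathrm{OPT}$.

**One phase.** Suppose $D$ is a certificate. Put

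$$\Sigma_t=\frac{e^{B_t}}{\operatorname{tr}e^{B_t}},\qquad\gamma_t=\frac{\operatorname{tr}e^{B_t}}{\zeta_t}\in[\tfrac12,2],\qquad H_t=H(x(\xi_t)).$$

Given everything before $g_t$ is drawn, $\xi_t\sim N(0,\gamma_t\Sigma_t)$. By Gaussian integration by parts and Lemma 3.5(1), the variables

$$Z_t:=\frac{\langle\xi_t,u(\xi_t)\rangle-\|\xi_t\|^2/2}{\gamma_t}-\Big(\operatorname{tr}(\Sigma_tH_t)-\frac12\Big)$$

are martingale differences. The variable $\|\xi_t\|^2/\gamma_t$ has conditional mean $1$ and variance at most $2$. Lemma 3.5(2) gives $|Z_t|\le(\|\xi_t\|^2/\gamma_t+1)/2$, so $\mathbb EZ_t^2\le3/2$. By Chebyshev's inequality, except with probability $O(1/T)$,

$$\frac1T\sum_tZ_t\ge-\frac1{100}\qquad\text{and}\qquad\frac1T\sum_t\|\xi_t\|^2\le4. \tag{3}$$

Assume (3). There are two cases.

*Step 3 returns.* By Lemma 3.5(3), $\|x_t\|_\infty^2\le R^2(4Td)^{2/p}=O(\log d)$. So $x=x_t/\|x_t\|_\infty$ has $x^\top Ax\ge cS/\log d$. Replace each $x_i$ in turn by the sign of the current $(Ax)_i$. Since $A$ has zero diagonal, this never decreases $x^\top Ax$. The resulting vertex satisfies the theorem.

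*Step 3 does not return.* Lemma 3.5(4) bounds the first term of each $Z_t$ by $2/100$. With (3), this gives

$$\frac1T\sum_t\operatorname{tr}(\Sigma_tH_t)\le0.53.$$

The Golden–Thompson inequality and $e^{\eta H_t}\preceq I+\eta(1+\eta)H_t$ give

$$\operatorname{tr}e^{B_{t+1}}\le\operatorname{tr}e^{B_t}\cdot\exp\big(\eta(1+\eta)\operatorname{tr}(\Sigma_tH_t)\big).$$

Iterating, for $T\ge400\log d$,

$$\lambda_{\max}\Big(\frac1T\sum_tH_t\Big)\le1.05\cdot0.53+\frac{20\log d}{T}<0.61.$$

Let $\bar\Delta=\frac1T\sum_t\Delta(x_t)$. The matrix inverse is operator convex, so

$$D^{1/2}(M+\bar\Delta)^{-1}D^{1/2}\preceq\frac1T\sum_tH_t\preceq\frac23I.$$

Thus $2D-A+\bar\Delta\succeq\frac32D$, that is, $A\preceq\frac12D+\bar\Delta$. Lemma 3.5(3) and (3) give $\operatorname{tr}\bar\Delta\le S/40$. Step 4 therefore produces a certificate of trace at most $0.575S<0.6S$.

**Termination.** Every certificate has trace at least $\mathrm{OPT}$, so Step 3 returns within $\lceil6\log d\rceil+1$ phases. If $T$ is a large enough multiple of $\log d$, then (3) holds in all these phases with probability at least $0.9$.

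**Implementation.** Store the computed points $\hat x_s$. Define $B_t$ and $\Sigma_t$ exactly in terms of the matrices $H(\hat x_s)$. With this convention, errors do not accumulate between rounds.

To multiply a vector $b$ by $H(\hat x_s)$, solve (1) with penalty $\frac12x^\top\Delta(\hat x_s)x$ and $w=D^{1/2}b$, and multiply the solution by $D^{1/2}$. Lemma 3.4 gives error at most $d^{-K}\|b\|$.

Since $\|B_t\|\le\eta T$, a Taylor polynomial of degree $O(\log d)$ approximates $e^{B_t/2}$ to any fixed inverse polynomial accuracy. Evaluating it amplifies the errors of the products by at most $e^{O(T)}=d^{O(1)}$, with an exponent independent of $K$.

Take $\zeta_t$ to be the average of the computed values of $\|e^{B_t/2}g\|^2$ over $O(\log d)$ Gaussian vectors $g$. By Bernstein's inequality, it is within a factor $2$ of the trace except with probability $O(d^{-2})$.

Let $\xi_t=e^{B_t/2}g_t/\sqrt{\zeta_t}$ denote the exact sample. The variables $Z_t$ are still martingale differences. With probability $1-o(1)$, all solves succeed and all Gaussian vectors have norm at most $d$. The map $u$ is $1$-Lipschitz, and $\|x\|_\infty\le\sqrt{20d/S}\,\|x\|_D$. So a large enough $K$ puts $\hat x_t$ within any prescribed inverse polynomial distance of $x(\xi_t)$.

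By Lemma 3.5(3), the functions $x^\top Ax/S$, $\Delta(x)/S$ and $H(x)$ are $d^{O(1)}$-Lipschitz within distance $1/d$ of $x(\xi_t)$. Replacing $x(\xi_t)$ by $\hat x_t$ therefore changes each by at most $d^{-2}$. By Lemma 3.1, the test and the rounding in Step 3 also have total error at most $S/d$, with $\ell=O(\log d)$. These errors fit in the slack between $0.61$ and $2/3$, and between $0.575$ and $0.6$. They are also negligible against the gain $cS/\log d$.

**Queries.** There are $O(\log^2d)$ rounds in all. Each uses $O(\log d)$ Gaussian vectors, $O(\log d)$ Taylor terms per vector, and $O(\log d)$ solves per term. Each solve costs $O(d\log^2d)$ queries. The total is $O(d\log^7d)$. ∎

## C Deferred Proofs from Section 4

### C.1 The Planted Penalty

Let $\delta>0$ be smaller than a suitable absolute constant, and let $n\ge\delta^{-50}$. Set

$$\epsilon=\delta^2,\quad\kappa=\delta^3,\quad\sigma=\delta^6\sqrt n,\quad r=\lfloor\delta^6n\rfloor,\quad J=\lfloor(1-\delta)n/r\rfloor,\quad N=Jr.$$

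Then $J\le2\delta^{-6}$ and $(1-\delta)^2n+1\le N\le(1-\delta)n$.

Let $\pi$ be uniform on $\{-1,1\}^n$. For a vertex $z$, define

$$L_z(g):=\frac1\epsilon\exp\Big(-(\epsilon^{-2}-1)\frac{\langle g,z\rangle^2}{2n}\Big)\le\frac1\epsilon.$$

This is the density, relative to $N(0,I_n)$, of a Gaussian whose variance in the direction of $z$ is reduced to $\epsilon^2$. For a matrix, $L_z$ denotes the product over its rows.

Let $G_1,\dots,G_J$ be $r\times n$ matrices with independent rows. We use three laws:

- under $\mathbb P_0$, the rows are standard Gaussian;
- under $\mathbb P_z$, they have relative density $L_z$;
- under $\mathbb P$, we draw $z\sim\pi$ and then use $\mathbb P_z$.

Let $W_1,\dots,W_J$ be independent $n\times n$ standard Gaussian matrices, and put

$$Y_j=G_j^\top G_j+\sigma W_j,\qquad Y=\sum_jY_j,\qquad\Phi(x)=\delta^2n\|x\|^2-x^\top Yx.$$

**Lemma C.1.** *Let $\Lambda^2=\frac12\log(1/\delta)$.*

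1. *Under $\mathbb P_0$, except with probability $2e^{-\delta^2n/2}$, we have $\max_{[-1,1]^n}\Phi\le\delta^2n^2/\Lambda^2+5\delta^3n^2$.*
2. *Under $\mathbb P$, with probability at least $0.98$, we have $\Phi(z)\ge\delta^2n^2-6\delta^3n^2$ and $|\operatorname{tr}Y|\le101n^2$.*

*Proof.* By (G2), $\|\sigma\sum_jW_j\|\le3\sigma\sqrt{Jn}\le5\delta^3n$, except with probability $e^{-n/2}$. Stack the $G_j$ into an $N\times n$ matrix $G$.

For part 1, let $U$ be the set of unit vectors with sup norm at most $\Lambda/\sqrt n$. For real $g$ and $|s|\le\Lambda$,

$$2gs\le g^2+s^2-(|g|-\Lambda)_+^2.$$

For standard Gaussian $g$, we have $\mathbb E(|g|-\Lambda)_+^2\ge\mathbb P(|g|\ge\Lambda+1)\ge e^{-\Lambda^2}\ge6\delta$. Summing over coordinates gives $\mathbb E\max_U\langle g,u\rangle\le(1-3\delta)\sqrt n$. By (G3), $\min_U\|Gu\|\ge\delta\sqrt n$, except with probability $e^{-\delta^2n/2}$.

Take a nonzero $x\in[-1,1]^n$. If $x/\|x\|\in U$, then $\delta^2n\|x\|^2-\|Gx\|^2\le0$. Otherwise $\|x\|^2<n/\Lambda^2$. Part 1 follows.

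For part 2, we have $\mathbb E\|Gz\|^2\le\delta^4n^2$ and $\mathbb E\operatorname{tr}G^\top G\le n^2$. Apply Markov's inequality at the levels $\delta^3n^2$ and $100n^2$. ∎

### C.2 Technical Lemmas

For a probability measure $\nu$ on the vertices, $\nu\le a\pi$ means $\nu(z)\le a\pi(z)$ for every $z$.

**Lemma C.2 (One Equation).** *Let $\kappa'=(1+\delta^2)\kappa$ and $\nu\le e^{\kappa'n}\pi$. For $g\sim N(0,I_n)$, except with probability $e^{-\delta^{22}n}$,*

$$\mathbb E_{z\sim\nu}L_z(g)\le e^{(1+\delta/8)\kappa}.$$

*Proof.* Let $\Pi$ project onto the eigenvectors of $\mathbb E_\nu zz^\top$ with eigenvalue above $\delta^{-3}$, and let $s$ be its rank. For $0<\theta<1$, we have $e^{\theta\|\Pi z\|^2/2}=\mathbb E_ge^{\sqrt\theta\langle\Pi g,z\rangle}$. Together with $\cosh t\le e^{t^2/2}$, this gives

$$\mathbb E_\nu e^{\theta\|\Pi z\|^2/2}\le e^{\kappa'n}(1-\theta)^{-s/2}. \tag{4}$$

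Write $\rho(z)=\|\Pi z\|^2/n$, and first take $\theta=1/2$. Jensen's inequality gives $\delta^{-3}s/4\le\kappa'n+s/2$, so $s\le5\delta^3\kappa n$. Markov's inequality gives

$$\nu(\rho>\delta^2)\le e^{\kappa'n+s-\delta^2n/4}\le e^{-\kappa n}.$$

Condition on any value of $\Pi g$. Then $\langle g,z\rangle/\sqrt n$ is Gaussian with variance $1-\rho(z)$. The conditional mean of $L_z(g)$ is largest when this Gaussian is centered, in which case it equals $(1-(1-\epsilon^2)\rho)^{-1/2}$.

Now take $\theta=1-\delta^2$. When $\rho\le\delta^2$, the last expression is at most $e^{\rho/(2\theta)}$. Apply Jensen's inequality to (4) with the concave power $1/(\theta^2n)$:

$$\mathbb E_\nu e^{\rho/(2\theta)}\le\exp\Big(\frac{\kappa'+(s/n)\log(1/\delta)}{\theta^2}\Big)\le e^{(1+4\delta^2)\kappa}.$$

The conditional mean of $\mathbb E_\nu L_z(g)$ is therefore at most $e^{(1+4\delta^2)\kappa}+\epsilon^{-1}e^{-\kappa n}$.

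As a function of $\langle g,z\rangle/\sqrt n$, the density $L_z$ is $\epsilon^{-2}$-Lipschitz. If $\Pi h=0$, then $\mathbb E_\nu|\langle h,z\rangle|\le\delta^{-3/2}\|h\|$. So $\mathbb E_\nu L_z(g)$, as a function of $(I-\Pi)g$, has squared Lipschitz constant at most $\delta^{-11}/n$. By (G1), it exceeds its conditional mean by $\delta^2\kappa=\delta^5$ with probability at most $e^{-\delta^{21}n/2}$. Finally,

$$e^{(1+4\delta^2)\kappa}+\epsilon^{-1}e^{-\kappa n}+\delta^2\kappa\le e^{(1+\delta/8)\kappa}.\qquad∎$$

**Lemma C.3 (One Group of Equations).** *Put $b=\delta^{35}n^2$. Let $\phi:\mathbb R^{r\times n}\to[0,1]$ satisfy $\mathbb E_0\phi\ge e^{-b}$, and let $f(z)=\mathbb E_0[\phi L_z]/\mathbb E_0\phi$. Then, for every $\nu\le e^{\kappa n}\pi$,*

$$\mathbb E_\nu f\le e^{(1+\delta/2)\kappa r}.$$

*Proof.* Reveal the standard Gaussian rows $g_1,\dots,g_r$ in order, and let $V_i=\mathbb E_\nu\prod_{l\le i}L_z(g_l)$. Call $i$ *bad* if

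$$V_{i-1}\ge\epsilon^r\qquad\text{and}\qquad V_i>e^{(1+\delta/8)\kappa}V_{i-1}.$$

The ratio $V_i/V_{i-1}$ is the mean of $L_z(g_i)$ under $\nu$ reweighted by the earlier rows. If $V_{i-1}\ge\epsilon^r$, the reweighted measure is at most $e^{\kappa n}\epsilon^{-2r}\pi\le e^{\kappa'n}\pi$. By Lemma C.2, each index is bad with conditional probability at most $e^{-\delta^{22}n}$. The probability of more than $\delta^5r$ bad indices is thus at most

$$2^re^{-\delta^{27}nr}\le e^{-\delta^{34}n^2}.$$

Suppose there are at most $\delta^5r$ bad indices. If some $V_i<\epsilon^r$, then $V_r\le1$. Otherwise,

$$V_r\le e^{(1+\delta/8)\kappa r}\epsilon^{-\delta^5r}\le e^{(1+\delta/4)\kappa r}.$$

Since $V_r\le\epsilon^{-r}$ always holds,

$$\mathbb E_\nu f=\frac{\mathbb E_0[\phi V_r]}{\mathbb E_0\phi}\le e^{(1+\delta/4)\kappa r}+\epsilon^{-r}e^{b-\delta^{34}n^2}\le e^{(1+\delta/2)\kappa r}.\qquad∎$$

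**Lemma C.4 (Likelihood Barrier).** *Suppose that a deterministic algorithm makes at most $\delta^{42}n^2$ adaptive linear measurements $\operatorname{tr}(B^\top Y)$. Every event $\mathcal E$ determined by its answers satisfies*

$$\mathbb P(\mathcal E)\le0.04+e^{\kappa n}\mathbb P_0(\mathcal E).$$

*Proof.* By Gram–Schmidt and padding, assume that there are exactly $\lfloor\delta^{42}n^2\rfloor$ measurement matrices and that they are orthonormal. For each matrix $B$, reveal all $J$ numbers $\operatorname{tr}(B^\top Y_j)$, one at a time. This gives a transcript $a_1,\dots,a_\tau$ with $\delta^{42}n^2/2\le\tau\le2\delta^{36}n^2$.

Let $B_s$ and $j_s$ be the matrix and the group used for answer $s$. Given the $G_j$ and the past, $a_s$ is Gaussian with mean $\operatorname{tr}(B_s^\top G_{j_s}^\top G_{j_s})$ and variance $\sigma^2$, by orthonormality. Define

$$\phi_{j,t}(G_j):=\exp\Big(-\frac1{2\sigma^2}\sum_{s\le t:\,j_s=j}\big(a_s-\operatorname{tr}(B_s^\top G_j^\top G_j)\big)^2\Big).$$

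For a fixed transcript, $\mathbb E_0$ below integrates over $G_j$ only. Under $\mathbb P_0$, the first $t$ answers have density $(2\pi\sigma^2)^{-t/2}\prod_j\mathbb E_0\phi_{j,t}$. Their likelihood ratio under $\mathbb P_z$ is

$$F_t(z)=\prod_jf_{j,t}(z),\qquad f_{j,t}(z):=\frac{\mathbb E_0[\phi_{j,t}L_z]}{\mathbb E_0\phi_{j,t}}\le\epsilon^{-r}.$$

Call a prefix of length $t$ *good* if $\mathbb E_0\phi_{j,t}\ge e^{-b}$ for all $j$.

*Step 1: all prefixes are usually good.* Bessel's inequality gives

$$\mathbb E\|a\|^2\le\sum_j\mathbb E\|Y_j\|_F^2\le N(n^2+2n+rn)+J\sigma^2n^2\le2n^3.$$

Hence $\|a\|^2\le200n^3$ with probability at least $0.99$.

The functions $\phi_{j,t}$ are at most $1$ and decrease with $t$. If some prefix is not good, the full transcript therefore has $\mathbb P$-density at most $(2\pi\sigma^2)^{-\tau/2}\epsilon^{-N}e^{-b}$. A ball of squared radius $L$ in $\mathbb R^\tau$ has volume at most $(2\pi eL/\tau)^{\tau/2}$. Inside the ball $\|a\|^2\le200n^3$, such transcripts have total probability at most

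$$\epsilon^{-N}e^{-b}\Big(\frac{200en^3}{\tau\sigma^2}\Big)^{\tau/2}\le\exp\Big(-\delta^{35}n^2+C\delta^{36}n^2\log\frac1\delta\Big)\le0.01.$$

*Step 2: few vertices have large likelihood.* For a good prefix, let

$$U_t:=\{z:F_t(z)\ge e^{(1-\delta/2)\kappa n}\}.$$

We claim that $\pi(U_t)\le e^{-\kappa n}$. Otherwise, Lemma C.3 applies to the uniform measure $\nu$ on $U_t$, and

$$(1-\delta/2)\kappa n\le\sum_j\mathbb E_\nu\log f_{j,t}\le\sum_j\log\mathbb E_\nu f_{j,t}\le(1+\delta/2)\kappa N.$$

This contradicts $N\le(1-\delta)n$.

*Step 3: the hidden vertex stays outside these sets.* The factor $f_{j,t}$ changes only when $j_t=j$. It then changes by the ratio of the conditional densities of $a_t$ under $\mathbb P_z$ and $\mathbb P_0$. So $1/f_{j,t}(z)$ is a nonnegative $\mathbb P_z$-martingale started at $1$. By the maximal inequality, with probability at least $0.99$ we have $f_{j,t}(z)\ge1/(100J)$ for all $j$ and $t$. On that event,

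$$F_t(z)/F_{t-1}(z)\le100J\epsilon^{-r}\le e^{\delta\kappa n/4}.$$

If $z$ ever belongs to $U_t$, then at the first such time $F_t(z)\le e^{(1-\delta/4)\kappa n}$. For fixed $t$, changing measure to $\pi\otimes\mathbb P_0$ and using Step 2 gives

$$\mathbb P\big(\text{prefix }t\text{ is good},\ z\in U_t,\ F_t(z)\le e^{(1-\delta/4)\kappa n}\big)\le e^{-\delta\kappa n/4}.$$

These probabilities sum to at most $0.01$ over $t\le\tau\le n^2$.

Altogether, $F_\tau(z)\le e^{\kappa n}$ with $\mathbb P$-probability at least $0.96$. Changing measure on this event proves the lemma. ∎

### C.3 Proof of Theorem 4.1

Take $\delta=(m/d^2)^{1/120}$. We may assume that $\delta$ is small, because every ratio is at least $1$. Let $n=\lfloor\delta^3d\rfloor$. Since $d\ge\delta^{-60}$, we have $n\ge\delta^{-50}$ and $m+1\le\delta^{42}n^2$.

Form $n$ blocks of $h=\lfloor d/n\rfloor\ge\delta^{-3}/2$ variables, ignoring any variables left over. Let $x(y)\in[-1,1]^n$ be the vector of block averages, and define the quadratic

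$$Q(y):=\Phi(x(y)).$$

Each query is one linear measurement of $Y$, and $v(0)=(\delta^2n^2-\operatorname{tr}Y)/h$. By Lemma C.1(2), with $\mathbb P$-probability at least $0.98$,

$$|v(0)|\le C\delta^3n^2\qquad\text{and}\qquad\mathrm{OPT}\ge\delta^2n^2/2.$$

Fix the algorithm's random seed, and append its output $\hat y$ as a last query. By Lemmas C.1(1) and C.4,

$$\mathbb P\big(Q(\hat y)>\delta^2n^2/\Lambda^2+5\delta^3n^2\big)\le0.04+2e^{\delta^3n-\delta^2n/2}\le0.05.$$

Averaging over the seed, with probability at least $0.9$ we have

$$\operatorname{gain}(\hat y)\le2\delta^2n^2/\Lambda^2\le4\,\mathrm{OPT}/\Lambda^2.$$

The ratio is therefore at least $\Lambda^2/4=\frac1{960}\log(d^2/m)$. ∎

### C.4 Proof of Theorem 4.4

Let $N=C_0q$ for a large integer constant $C_0$. We may assume $d\ge4N$, since otherwise the claimed bound is below $1$. Form $2N$ blocks of size $h=\lfloor d/(2N)\rfloor\ge d/(4N)$, and collect their averages in $x,x'\in[-1,1]^N$.

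Let $W=XX^\top$, where $X$ is an $N\times r$ standard Gaussian matrix and $r\in\{N-1,N\}$. For a small constant $c_0$, put

$$B=\frac{c_0}{N}I-W,\qquad Q(y)=x^\top Bx'-3N\|x-x'\|^2.$$

The first term is already multilinear, and the second does not depend on $W$. So two products with $W$ simulate a full-gradient call. Also, $v(0)=-6N^2/h$.

Write $s=(x+x')/2$ and $t=(x-x')/2$. By (G2), $\|W\|\le9N$ with probability at least $0.99$. In that case,

$$Q(y)=s^\top Bs-t^\top Bt-12N\|t\|^2\le s^\top Bs. \tag{5}$$

Append the product $Ws$ for the output, giving $2q+1$ products in all.

*The two values of $r$ give similar transcripts.* Rotate the first query to $e_1$. Its answer is $(\chi,\sqrt\chi\,g)$, with independent $\chi\sim\chi_r^2$ and $g\sim N(0,I_{N-1})$. The Schur complement of $W_{11}$ is an independent Wishart matrix of size $N-1$ with $r-1$ degrees of freedom. Given the first answer, a further product with $W$ reduces to a product with this complement.

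By induction, the transcript is a randomized function, not depending on $r$, of independent variables $\chi_r^2,\dots,\chi_{r-2q}^2$. Since $\mathrm{KL}(\chi_{a-1}^2\|\chi_a^2)=O(1/a)$, Pinsker's inequality bounds the total variation distance between the two transcripts by $O(\sqrt{q/N})\le0.01$.

*The output has small gain.* If $r=N$, then (G4) gives $B\preceq0$ with probability at least $0.99$. The transcript determines $s^\top Bs$ at the output. So for $r=N-1$, the output has $s^\top Bs\le0$ with probability at least $0.98$. With (5), its gain is at most $6N^2/h\le24N^3/d$ with probability at least $0.97$.

*The optimum is large.* If $r=N-1$, the kernel of $W$ is a uniformly random line. With probability at least $0.99$, it contains a vector $s^*$ with $\|s^*\|_\infty=1$ and $\|s^*\|^2\ge cN/\log N$. For each $a$, give every variable in the $a$-th block of each half the mean $s_a^*$. At this point, $v$ equals

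$$\frac{c_0}{N}\|s^*\|^2-\frac{6N}{h}\sum_a\big(1-(s_a^*)^2\big)\ge v(0)+\frac{c}{\log N}.$$

For $r=N-1$, both bounds hold with probability above $0.9$. The ratio is therefore at least $cd/(N^3\log N)$. ∎

### C.5 Proof of Proposition 4.5

Let $n=\binom dk$ and $\lambda=0.1/\sqrt{m+1}$. Draw a uniform vertex $z$ and independent standard Gaussians $W_I$. Writing $y_I=\prod_{i\in I}y_i$, define

$$Q(y)=\sum_{|I|=k}(\lambda z_I+W_I)y_I.$$

Then $v(0)=0$. Compare this with the null model in which $z$ is still drawn but the term $\lambda z_I$ is removed.

Append the output as a query, and orthonormalize the queries as vectors in $\mathbb R^n$. Answer $t$ is then $\lambda p_t(z)$ plus a fresh standard Gaussian. Here $p_t$ is a multilinear polynomial, determined by the past, whose coefficient vector has norm $1$.

In the null model $z$ is independent of the transcript, so $p_t(z)^2$ has mean $1$. By the chain rule, the KL divergence of the null law of $(z,\text{transcript})$ relative to the planted law is at most $\lambda^2(m+1)/2$. Their total variation distance is thus at most $0.05$.

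In the null model, a union bound gives $\max Q\le C\sqrt{dn}$ with probability at least $0.99$. So in the planted model, the output has value at most $C\sqrt{dn}$ with probability at least $0.94$. Meanwhile, $Q(z)\ge\lambda n-3\sqrt n$ with probability at least $0.99$.

If $\lambda\sqrt n\ge6$, the ratio is at least $c\lambda\sqrt{n/d}\ge c_k\sqrt{d^{k-1}/m}$. Otherwise the claimed bound is below $1$ for a small enough $c_k$. ∎
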